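# One wavelet is enough: super-expressive networks via refinement equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An activation function is super-expressive if networks of one fixed size approximate every continuous function on a cube to every accuracy. The known examples contain a periodic function or were designed for the purpose, and the usual non-periodic activations provably fail. We show that every Daubechies wavelet with at least three vanishing moments is super-expressive. This follows from a dichotomy: a compactly supported refinable function of class $C^2$ is either a spline, in which case its networks have finite VC dimension, or it is super-expressive. We then show that a Daubechies network of fixed size approximates the unit ball of $C^s$ to accuracy $\varepsilon$ with parameters of magnitude $\exp(O(\varepsilon^{-d/s}))$, for every $s>0$, and that this order is optimal.

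## 1 Introduction

Fix a continuous, compactly supported function $\varphi:\mathbb R\to\mathbb R$ with integral one which solves a refinement equation

$$\varphi(x)=\sum_{j=0}^{M}a_j\,\varphi(2x-j),\qquad x\in\mathbb R,\quad a_0a_M\neq0. \tag{RE}$$

Let $\sigma$ be a non-zero finite linear combination of the functions $\varphi(2\cdot-k)$, $k\in\mathbb Z$. Thus $\sigma$ may be a B-spline, a scaling function, or a compactly supported wavelet. We study networks with activation $\sigma$ whose *size is fixed*. Is their VC dimension finite? Can they be dense in $C([0,1]^d)$?

For the common activations both answers are known. Piecewise polynomial and sigmoidal networks have finite VC dimension [10, 12]. Yarotsky [24] showed that piecewise Pfaffian activations are not super-expressive, whereas some elementary families containing a periodic function are. A Daubechies wavelet is neither periodic nor piecewise Pfaffian, so these results leave it undecided. To our knowledge both questions were open for it.

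Our starting point is an idea of Furuya, Kratsios, Possamaï, and Raonić [9]. They combine Daubechies activations with *exact multiplication*, so that a network of fixed size realises any single tensor wavelet exactly, at any scale. Sums of many such networks then give their universal approximation theorem. We show that the same two ingredients realise an entire level of wavelets,

$$x\longmapsto\sum_{k\in\mathbb Z}\sigma(2^nx-k),\qquad x\in[0,1], \tag{1.1}$$

exactly and with a number of neurons *independent of $n$*, whenever $\varphi$ is not a spline (Proposition 3.1).

This leads to our first main result, Theorem 3.2. If $\varphi$ is not a spline, then one hidden layer of fixed width has infinite VC dimension. If the translates of $\varphi$ also reproduce quadratic polynomials, then networks of constant depth and width $O(d^2)$ are dense in $C([0,1]^d)$. Since accuracy is then paid for by the magnitude of the parameters, one may ask how large they have to be. Theorem 3.5 gives the exact order.

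### 1.1 Related literature

Sontag [22] exhibited a sigmoid whose networks have infinite VC dimension. Maiorov and Pinkus [19] built the first super-expressive activation by storing a dense family of functions in its graph. Yarotsky [24] found elementary examples such as $\{\sin,\arcsin\}$, and Shen, Yang, and Zhang [21] gave a single activation made of a triangular wave and the softsign.

Recent work refines these constructions. Li, Yang, and Zhang [18] treat Sobolev norms, and Fan, Li, Wang, and Wang [7] make the parameter magnitudes explicit. Li, Shen, Yang, and Zhang [17] obtain optimal trade-offs between size and magnitude, using a triangular wave with an exponential branch. Cheng, Wang, and Wang [3] obtain optimal neuron counts and bit complexity. In these works the activation is chosen so that the construction succeeds. Here it is given in advance.

Wavelet networks go back to Zhang and Benveniste [26] and, for orthonormal scaling functions, to Zhang, Walter, Miao, and Lee [25]. They reappear in Kolmogorov–Arnold architectures [1, 9]. The opposite problem, approximating refinable functions by ReLU networks, is studied by Daubechies et al. [5].

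Our contributions are the following.

1. *Periodicity from self-similarity.* A polynomial of bounded degree in boundedly many neurons equals (1.1).
2. *A classification.* We decide finiteness of the VC dimension for every activation of the above form, and super-expressiveness for all those of class $C^2$ and all Daubechies wavelets with at least three vanishing moments.
3. *Optimal magnitudes.* Unmodified Daubechies wavelets attain the optimal order of parameter growth at every smoothness $s>0$, including $s$ far above the regularity of the wavelet.

Once a periodic function is available, the route to universality through staircases, partitions of unity and Kronecker's theorem is that of [21, 24]. The two-scale matrices are those of Daubechies and Lagarias [6]. For the rates we borrow the cached dictionary of Yarotsky [23] and the word-parallel comparison used by Fredman and Willard [8].

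## 2 Preliminaries

### 2.1 Notation

We identify a finitely supported sequence $(g_j)$ with the Laurent polynomial $g(z)=\sum_jg_jz^j$. In particular $a(z)$ is the *mask* of (RE). Let $\mathcal V_m$ be the space of finite linear combinations of the functions $\varphi(2^m\cdot-j)$, $j\in\mathbb Z$. These spaces increase with $m$, and $\mathcal V$ denotes their union. For $\omega\in\mathcal V$ we set

$$\omega^{\rm per}(y):=\sum_{k\in\mathbb Z}\omega(y-k).$$

For $s>0$, $\mathcal B^s$ is the set of functions on $\mathbb R^d$ whose derivatives of order less than $s$ are bounded by one, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant one.

Positive constants $c$ and $C$ may change from line to line. They depend only on $\varphi$ and $\sigma$ and, where these occur, on $\omega$, the dimension and the smoothness indices.

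### 2.2 Deep learning

#### 2.2.1 Refinable activations

Throughout, $\varphi$ and $\sigma$ are as in the introduction. We call $\varphi$ a *spline* if it is piecewise polynomial with finitely many pieces.

**Definition 2.1 (Order).** The function $\varphi$ has *order $p$* if every polynomial of degree less than $p$ can be written as $\sum_{k\in\mathbb Z}\gamma_k\varphi(\cdot-k)$.

If $\varphi$ belongs to the Sobolev space $W^{r,1}(\mathbb R)$, then it has order $r+1$ [2, 11]. So a Lipschitz $\varphi$ has order 2, and a $C^2$ one has order 3.

**Example 2.2 (Orthonormal wavelets).** A compactly supported refinable spline whose integer translates form a Riesz sequence is a B-spline [15]. Neighbouring translates of a continuous B-spline are not orthogonal. Hence a continuous $\varphi$ with orthonormal translates is never a spline.

The Daubechies scaling function with $p\ge2$ vanishing moments is Hölder continuous, has orthonormal translates, and has order $p$ [4]. Its mask is $(1+z)^p$ times a polynomial of degree $p-1$ whose roots all lie strictly on one side of the unit circle. Consequently $|a_0|\ne|a_M|$.

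#### 2.2.2 Architectures

**Definition 2.3 (Networks).** $\mathcal N_{L,W}(d)$ is the class of maps $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$ from $\mathbb R^d$ to $\mathbb R$, where the $A_l$ are affine, $\sigma$ acts component-wise, and each of the $L$ hidden layers has at most $W$ neurons. The subclass with all weights and biases in $[-\Theta,\Theta]$ is denoted by $\mathcal N_{L,W}(d;\Theta)$.

The VC dimension of a class of functions $f$ is that of the sets $\{f>0\}$. Following [24], $\sigma$ is *super-expressive* if for every $d$ some $\mathcal N_{L,W}(d)$ is dense in $C([0,1]^d)$.

Our constructions are easier to describe when multiplication is a primitive operation.

**Definition 2.4 (Circuits).** A *circuit* is a finite sequence of gates. Each gate computes an affine combination of inputs and earlier gates, a product of two of them, or $\sigma$ of one of them. The *size* is the number of gates, and the *constants* are the coefficients of the affine gates.

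When $\varphi$ has order 3, circuits of bounded size are networks of bounded size (Lemma B.1).

## 3 Main results

### 3.1 Exact representation of periodic functions

**Proposition 3.1 (Exact periodisation).** *Suppose that $\varphi$ is not a spline, and let $\omega\in\mathcal V$. There is an integer $C$ such that, for every $R\ge2$,*

$$\omega^{\rm per}(y)=Q\big(\sigma(w_1y+b_1),\dots,\sigma(w_Cy+b_C)\big),\qquad y\in[-R,R],$$

*for some polynomial $Q$ of degree at most $C$. The numbers $w_i$, $b_i$ and the coefficients of $Q$ are at most $R^C$ in absolute value.*

The proof, given in Appendix A, has three steps. First, a fixed finite-difference stencil, applied to $\varphi$ at scale $2^{-n}$, produces a copy of $\omega$ in each dyadic cell. Each copy is multiplied by an amplitude, which is a product of $n$ matrices selected by the binary digits of the cell.

Second, we cancel the amplitudes without dividing. Determinants turn the matrix product into a product of scalars. The reflection $x\mapsto1-x$ flips every binary digit, so the determinant at a cell times the determinant at its mirror image does not depend on the cell.

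Third, this identity is only available on one residue class of cells, and a telescoping sum extends it to all of them.

### 3.2 General approximability guarantee

**Theorem 3.2 (Dichotomy for refinable activations).**

*(i) If $\varphi$ is a spline, then every $\mathcal N_{L,W}(d)$ has finite VC dimension, and none is dense in $C([0,1]^d)$.*

*(ii) If $\varphi$ is not a spline, then $\mathcal N_{1,W}(1)$ has infinite VC dimension for some $W$.*

*(iii) If $\varphi$ is not a spline and has order 3, then there are $L$ and $C$, independent of $d$, such that $\mathcal N_{L,Cd^2}(d)$ is dense in $C([0,1]^d)$ for every $d$. If moreover $\varphi\in C^r$, then for every $d$ some $\mathcal N_{L',W'}(d)$ is dense in $C^r([0,1]^d)$.*

Part (i) is classical [10] and is included for contrast. By Example 2.2, part (iii) applies to every continuous, compactly supported orthonormal scaling function of order 3 and to its wavelet. Either function may serve as the only activation.

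Order 3 is used only to multiply. If product gates are allowed, the proof of (iii) needs only order 2. That version covers every Lipschitz $\varphi$ which is not a spline, and the Daubechies wavelet with two vanishing moments. We do not know whether the latter is super-expressive without product gates.

The residual Kolmogorov–Arnold networks of [9] contain our networks when the wavelet part of their activation is in use. That paper contrasts its model with super-expressive ones. Theorem 3.2 shows that the full model is itself super-expressive, although the rates proved there do not rely on this. At the level of operators we obtain the following.

**Corollary 3.3 (Neural operators of fixed size).** *Suppose that $\varphi$ is not a spline and has order 3, and let $\mathcal D:=[0,1]^d$. There are $L$ and $W$ with the following property. For every compact $\mathcal K\subset C(\mathcal D)$, every continuous $\mathcal G:\mathcal K\to C(\mathcal D)$ and every $\varepsilon>0$, there are $k_1,k_2\in\mathcal N_{L,W}(2d)$ and $b\in\mathcal N_{L,W}(d)$ such that*

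$$\sup_{v\in\mathcal K,\,x\in\mathcal D}\bigg|\mathcal G(v)(x)-\int_{\mathcal D}k_2(x,\xi)\,\sigma\Big(\int_{\mathcal D}k_1(\xi,y)v(y)\,\mathrm dy+b(\xi)\Big)\mathrm d\xi\bigg|<\varepsilon.$$

### 3.3 Optimal rates

The proof of Theorem 3.2 gives no control on the parameters. We obtain such control under an additional assumption, which all Daubechies wavelets with $p\ge3$ satisfy by Example 2.2.

**Assumption 3.4.** The function $\varphi$ is Hölder continuous, has order 3 and has orthonormal integer translates. Moreover $|a_0|\neq|a_M|$.

**Theorem 3.5 (Optimal parameter magnitude at fixed size).** *Let Assumption 3.4 hold, and fix $d\ge1$ and $s>0$. There are $L$, $W$ and $C$ such that, for every $0<\varepsilon<1$,*

$$\sup_{f\in\mathcal B^s}\ \inf_{\hat f\in\mathcal N_{L,W}(d;\Theta)}\|f-\hat f\|_{C([0,1]^d)}\le\varepsilon \tag{3.1}$$

*holds with $\log\Theta=C\varepsilon^{-d/s}$. Conversely, for any fixed $L$ and $W$ there is $c>0$ such that (3.1) implies $\log\Theta\ge c\,\varepsilon^{-d/s}$ for all small $\varepsilon$.*

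These results concern the exact wavelet and exact arithmetic. A wavelet tabulated on a fixed grid and interpolated linearly is a spline. The sizes we obtain are large and have not been optimised, and we make no claim about training. For learning theory, the consequence is that wavelet networks admit no distribution-free generalisation bound in terms of their size alone.

## Appendix A. Proof of the representation result

### A.1 Additional background

We use the following standard facts [6]. The function $\varphi$ is supported in $[0,M]$, its mask satisfies $a(1)=2$, and

$$\hat\varphi(\xi)=\prod_{j\ge1}\tfrac12\,a(e^{-i\xi/2^j}).$$

Conversely, for any polynomial $a$ with $a(1)=2$, this product defines a compactly supported distribution solving the corresponding refinement equation. For integers $k\neq0$ we have $\hat\varphi(2\pi k)=\hat\varphi(2^{n+1}\pi k)\to0$. Poisson summation therefore gives

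$$\sum_{k\in\mathbb Z}\varphi(\cdot-k)=1. \tag{A.1}$$

**Lemma A.1 (Deconvolution).** *Let $f$ be a compactly supported distribution, and let $F=\sum_kg_kf(\cdot-k)$ with $g\neq0$ finitely supported. On every bounded interval, $f$ equals a finite linear combination of integer translates of $F$. In particular, on every bounded interval, $\varphi$ equals a network with one hidden layer.*

*Proof.* After a translation, $g$ is a polynomial with $g_0\ne0$. Write $1/g(z)=\sum_{j\ge0}\tilde g_jz^j$ as a formal power series. Then $f=\sum_{j\ge0}\tilde g_jF(\cdot-j)$, and the sum is locally finite. For the last claim take $f=\varphi$ and $F=\sigma(\cdot/2)$. ∎

**Lemma A.2 (Reduction).** *In proving Proposition 3.1 and Theorem 3.2 (ii)–(iii), we may assume that $a(z)$ and $a(-z)$ are coprime. Under Assumption 3.4 they are coprime already.*

*Proof.* Their greatest common divisor does not vanish at $0$ and is preserved, up to a scalar, by $z\mapsto-z$. It therefore equals $g(z^2)$ for a real polynomial $g$. Since $a(1)\ne0$, we may normalise $g(1)=1$.

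Suppose that $g$ is not constant. Write $a(z)=g(z^2)\tilde a(z)$, and let $\varphi_*$ be the distribution associated with the mask $g(z)\tilde a(z)$, which has smaller degree than $a$. Comparing the two infinite products gives $\hat\varphi(\xi)=g(e^{-i\xi})\hat\varphi_*(\xi)$, that is, $\varphi=\sum_kg_k\varphi_*(\cdot-k)$.

By Lemma A.1, $\varphi_*$ is as smooth as $\varphi$. It has integral one and at least the order of $\varphi$, and it is not a spline if $\varphi$ is not. Also, $\sigma$ is a finite combination of the functions $\varphi_*(2\cdot-k)$. We replace $\varphi$ by $\varphi_*$ and repeat, which can happen only finitely often.

If the translates of $\varphi$ are orthonormal, then $a(z)a(1/z)+a(-z)a(-1/z)=4$, which excludes a common root. ∎

From now on $\varphi$ is not a spline, and $a(z)$ and $a(-z)$ are coprime. Define

$$\Phi(x):=\big(\varphi(x+i)\big)_{0\le i<M}\in\mathbb R^M,\qquad T_b:=(a_{2i+b-j})_{0\le i,j<M},\quad b\in\{0,1\}.$$

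Since $\varphi$ is not a spline, $\Phi$ is not a polynomial on $[0,1]$.

**Lemma A.3 (Two-scale matrices).** *The matrices $T_0$ and $T_1$ are invertible. If $u=\sum_{l<n}b_l2^l$ with $b_l\in\{0,1\}$, then*

$$\Phi\big(2^{-n}(u+t)\big)=T_{b_{n-1}}\cdots T_{b_0}\Phi(t),\qquad t\in[0,1]. \tag{A.2}$$

*Proof.* For $n=1$, (A.2) is (RE), because $\varphi(t+j)=0$ unless $0\le j<M$. The general case follows by induction.

Suppose that $T_bx=0$, and view $x$ as a polynomial of degree less than $M$. The product $a(z)x(z)$ has degree less than $2M$, and its coefficient of $z^{2i+b}$ is $(T_bx)_i=0$. Hence $a(z)x(z)=\pm a(-z)x(-z)$. By coprimality $a(-z)$ divides $x(z)$, so $x=0$. ∎

### A.2 Proof of Proposition 3.1

Fix $m$ such that $\omega\in\mathcal V_m$ and $M2^{-m}\le1/4$. Then $\omega$ is a finite combination of translates of

$$\omega_0:=\varphi\big(2^m(\cdot-\tfrac14)\big)\in\mathcal V_m,$$

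which is supported in $[\frac14,\frac12]$. It therefore suffices to treat $\omega_0$. By (A.1) there is also $\chi\in\mathcal V_m$ which is supported in $[0,1]$ and equals one on $[\frac14,\frac34]$.

**Step 1: a stencil which separates the cells.** Iterating (RE) gives $\varphi=\sum_j(A_n)_j\varphi(2^n\cdot-j)$, where $A_n(z):=\prod_{l<n}a(z^{2^l})$. Hence

$$\Phi(2^{-n}y)=\sum_{k\in\mathbb Z}c_{n,k}\,\varphi(y-k),\qquad c_{n,k}:=\big((A_n)_{k+2^ni}\big)_{0\le i<M}. \tag{A.3}$$

As in Graeffe's root-squaring method, define a non-zero real polynomial $B$ by

$$B(z^{2^m}):=\prod_{\zeta^{2^m}=1}A_m(\zeta z).$$

For $h=\sum_jh_j\varphi(2^m\cdot-j)\in\mathcal V_m$, the quotient $\alpha^h(z):=h(z)B(z^{2^m})/A_m(z)$ is a Laurent polynomial, and

$$\sum_j\alpha^h_j\,\varphi(y-j2^{-m})=\sum_kB_k\,h(y-k).$$

Indeed, both sides expand in the functions $\varphi(2^my-j)$ with coefficient sequence $h(z)B(z^{2^m})$. Combining this with (A.3), we obtain for every $n$ and every $y\in\mathbb R$

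$$\Lambda_n^h(y):=\sum_j\alpha^h_j\,\Phi\big(2^{-n}(y-j2^{-m})\big)=\sum_{k\in\mathbb Z}\lambda_{n,k}\,h(y-k), \tag{A.4}$$

where $\lambda_{n,k}:=\sum_jB_jc_{n,k-j}\in\mathbb R^M$. The stencil $\alpha^h$ does not depend on $n$, and the amplitudes $\lambda_{n,k}$ do not depend on $h$.

**Step 2: an identity between the amplitudes.** By (A.4), $\lambda_{n,k}=\Lambda_n^\chi(k+\frac12)$. This is a fixed linear combination of values of $\Phi$ at points $2^{-n}(k+t)$ with $|t|\le D$, for some integer $D\ge1$.

Call $k$ *interior at level $n$* if $D\le k\le2^n-D$. In that case all these points lie in $[0,1]$, the index $2^nb+k$ is interior at level $n+1$, and (A.2) gives

$$\lambda_{n+1,\,2^nb+k}=T_b\,\lambda_{n,k},\qquad b\in\{0,1\}. \tag{A.5}$$

Let $U_n$ be the span of the vectors $\lambda_{n,k}$ with $k$ interior at level $n$. Then $T_bU_n\subset U_{n+1}$.

We claim that some $U_n$ is non-zero. Otherwise

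$$\sum_jB_j\Phi(x-j2^{-n})=\sum_k\lambda_{n,k}\varphi(2^nx-k)$$

vanishes on any given compact subset of $(0,1)$ for large $n$. Let $\nu\ge0$ be the least integer with $\sum_jB_jj^\nu\neq0$. By Taylor's formula for test functions, $2^{n\nu}$ times the left-hand side converges in distributions to a non-zero multiple of $\Phi^{(\nu)}$. Thus $\Phi$ is a polynomial on $[0,1]$, a contradiction.

Since $T_0$ is invertible, $\dim U_n$ is non-decreasing. It therefore equals some $\mu\ge1$ for all $n\ge n_0$, and for such $n$ both $T_0$ and $T_1$ map $U_n$ bijectively onto $U_{n+1}$.

For $n\ge n_0$, let the columns of $E_n$ be an orthonormal basis of $U_n$, and set

$$[v_1,\dots,v_\mu]_n:=\det(E_n^\top v_1,\dots,E_n^\top v_\mu),\qquad v_i\in\mathbb R^M.$$

There are numbers $\delta_{b,n}$ such that

$$[T_bv_1,\dots,T_bv_\mu]_{n+1}=\delta_{b,n}\,[v_1,\dots,v_\mu]_n,\qquad v_i\in U_n.$$

Moreover $|\delta_{b,n}|$ is at least the $\mu$-th power of the least singular value of $T_b$.

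Put $q:=2^{n_0}$. Choose $k_1,\dots,k_\mu$, interior at level $n_0$, such that $\Delta:=[\lambda_{n_0,k_1},\dots,\lambda_{n_0,k_\mu}]_{n_0}\ne0$. Fix $N\ge n_0$ and write $\lambda_k:=\lambda_{N,k}$. A multiple of $q$ in $[0,2^N)$ has the form $k=\sum_{n_0\le n<N}b_n2^n$. Repeated use of (A.5) gives

$$[\lambda_{k+k_1},\dots,\lambda_{k+k_\mu}]_N=\Delta\prod_{n_0\le n<N}\delta_{b_n,n}. \tag{A.6}$$

The mirror index $\bar k:=2^N-q-k$ has the digits $1-b_n$. Define

$$\kappa_N:=\Delta^2\prod_{n_0\le n<N}\delta_{0,n}\delta_{1,n},$$

so that $|\kappa_N|^{-1}\le e^{CN}$. For every $k\in\mathbb Z$, set

$$P(k):=\kappa_N^{-1}\,[\lambda_{k+k_1},\dots,\lambda_{k+k_\mu}]_N\;[\lambda_{\bar k+k_1},\dots,\lambda_{\bar k+k_\mu}]_N.$$

By (A.6), $P(k)=1$ for every multiple of $q$ in $[0,2^N)$. For any integer $k\in[0,2^N)$, one of $k,k-1,\dots,k-q+1$ is such a multiple. Therefore

$$\sum_{j=0}^{q-1}P(k-j)\prod_{i=0}^{j-1}\big(1-P(k-i)\big)=1-\prod_{j=0}^{q-1}\big(1-P(k-j)\big)=1. \tag{A.7}$$

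**Step 3: cancelling the amplitudes.** For $h\in\{\omega_0,\chi\}$ and $y^*:=2^N-q+1-y$, define

$$\begin{aligned}P_h(y):=\kappa_N^{-1}&\,\big[\Lambda_N^h(y+k_1),\Lambda_N^\chi(y+k_2),\dots,\Lambda_N^\chi(y+k_\mu)\big]_N\\ \times&\,\big[\Lambda_N^\chi(y^*+k_1),\dots,\Lambda_N^\chi(y^*+k_\mu)\big]_N.\end{aligned}$$

Write $y=k+t$ with $k\in\mathbb Z$ and $t\in[0,1)$, so that $y^*=\bar k+(1-t)$. If $t\in[\frac14,\frac34]$, then $\chi(t)=\chi(1-t)=1$, and (A.4) yields $P_{\omega_0}(y)=P(k)\omega_0(t)$ and $P_\chi(y)=P(k)$. For all other $t$ we have $P_{\omega_0}(y)=0=\omega_0(t)$. In both cases (A.7) gives

$$\sum_{j=0}^{q-1}P_{\omega_0}(y-j)\prod_{i=0}^{j-1}\big(1-P_\chi(y-i)\big)=\omega_0^{\rm per}(y),\qquad y\in[0,2^N). \tag{A.8}$$

The left-hand side is a polynomial in functions of the form $\varphi(\pm2^{-N}y+b)$. Its degree and its number of variables are bounded independently of $N$, and its coefficients are at most $e^{CN}$. The arguments of $\varphi$ stay in a fixed bounded interval. By Lemma A.1, each occurrence of $\varphi$ can thus be replaced by a fixed number of $\sigma$-neurons.

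Finally, take the least $N\ge n_0$ with $2^{N-1}>R$, and evaluate (A.8) at $y+2^{N-1}$. ∎

## Appendix B. Proof of the approximation results

### B.1 Auxiliary lemmas

**Lemma B.1 (From circuits to networks).** *Let $\varphi$ have order 3. For all $S$ and $d$ there are $L$, $W$ and $C'$ such that every circuit with $d$ inputs, size at most $S$ and constants bounded by $\Theta\ge2$ agrees on $[0,1]^d$ with an element of $\mathcal N_{L,W}(d;\Theta^{C'})$.*

*Proof.* By Lemma A.1, the maps $t\mapsto t$ and $t\mapsto t^2$ agree on $[-1,1]$ with fixed networks having one hidden layer. After rescaling, they are realised on $[-R,R]$, $R\ge1$, with the same width and with parameters at most $CR^2$.

On $[0,1]^d$ every gate is bounded by a power of $\Theta$ whose exponent depends only on $S$, $d$ and $\sigma$. We compute one gate per layer, use $4uv=(u+v)^2-(u-v)^2$ for products, and carry all earlier values forward by the identity. ∎

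In the rest of this subsection $\varphi$ has order 2. Fix $m$ with $M2^{-m}\le1/8$, and let

$$\rho:=\sum_{-2^{m-2}\le j<2^{m-2}}\varphi(2^m\cdot-j).$$

This function is supported in $[-\frac38,\frac38]$, and $\sum_{j\in\mathbb Z}\rho(\cdot-j/2)=1$ by (A.1).

Next, expand $y\mapsto y$ in the functions $\varphi(2^my-j)$, and keep the terms whose support meets $[-\frac38,\frac38]$. This gives $\varsigma\in\mathcal V_m$, supported in $[-\frac12,\frac12]$, with $\varsigma(y)=y$ on $[-\frac38,\frac38]$. Set $\operatorname{rnd}(y):=y-\varsigma^{\rm per}(y)$. Then

$$\varsigma^{\rm per}(y)=y-k\quad\text{and}\quad\operatorname{rnd}(y)=k\qquad\text{if }k\in\mathbb Z,\ |y-k|\le\tfrac38. \tag{B.1}$$

By Proposition 3.1, the maps $\rho^{\rm per}$, $\varsigma^{\rm per}$ and $\operatorname{rnd}$ agree on $[-R,R]$ with circuits of size at most $C$ and constants at most $R^C$.

For an integer $K\ge1$ and $j\in\mathcal J_K:=\{-K,\dots,K\}^d$, put

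$$\rho_{K,j}(x):=\prod_{i=1}^d\rho\big((Kx_i-j_i)/2\big).$$

This function vanishes unless $\|Kx-j\|_\infty\le3/4$. On $[-1,1]^d$ we have $\sum_j\rho_{K,j}=1$ and $\sum_j|\rho_{K,j}|\le C$.

**Lemma B.2 (Gluing).** *Let $g(x,j,v)$ be a circuit of size $S$, where $v$ denotes possible further inputs. For $x\in[-1,1]^d$, the function $\sum_{j\in\mathcal J_K}\rho_{K,j}(x)g(x,j,v)$ is computed by a circuit of size at most $C(S+1)$. Its constants are those of $g$, together with others bounded by $(2K)^C$.*

*Proof.* For $e\in\{0,1\}^d$, set $y^e_i:=(Kx_i-e_i)/2$ and $J^e_i:=2\operatorname{rnd}(y^e_i)+e_i$. Then $\prod_i\rho^{\rm per}(y_i^e)$ is the sum of $\rho_{K,j}(x)$ over $j\equiv e$ modulo 2. If the term with index $j$ is non-zero, then $J^e=j$ by (B.1). The function in the statement therefore equals

$$\sum_{e\in\{0,1\}^d}g(x,J^e,v)\prod_{i=1}^d\rho^{\rm per}(y^e_i).\qquad∎$$

**Lemma B.3 (Point fitting).** *For all $n\ge1$, all real $y_0,\dots,y_n$ and all $\eta>0$, there is a circuit $g$ of size at most $C$ with $|g(k)-y_k|<\eta$ for $k=0,\dots,n$.*

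*Proof.* By Lemma A.3, $\Phi$ is not a polynomial on any dyadic subinterval $I$ of $[0,1]$. The vectors $e$ for which $e\cdot\Phi$ is a polynomial on $I$ thus form a proper subspace. There are countably many $I$, so for some $e$ the function $\theta:=e\cdot\Phi$ is a polynomial on no subinterval of $[0,1]$.

Let $O$ be the open set of pairs $(u,v)$ with $v$ and $nu+v$ in $(0,1)$. For $z\in\mathbb Z^{n+1}\setminus\{0\}$, consider the relatively closed set

$$\Big\{(u,v)\in O:\ \sum_{k=0}^nz_k\,\theta(ku+v)=0\Big\}.$$

It has empty interior. Otherwise, choose $l$ with $z_l\ne0$ and apply $\prod_{k\ne l}(\partial_u-k\partial_v)$ in the sense of distributions. This removes every term except the $l$-th, and shows that $\theta^{(n)}$ vanishes on an interval.

By Baire's theorem there is $(u,v)\in O$ for which the numbers $\zeta_k:=\theta(ku+v)$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the points $(w\zeta_k)_k$, $w\in\mathbb R$, are dense modulo $\mathbb Z^{n+1}$.

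Let $A:=1+4\max_k|y_k|$. Choose $w$ such that each $w\zeta_k$ is closer than $\min\{1/8,\eta/A\}$ to $y_k/A$ modulo one. By (B.1), $g(k):=A\,\varsigma^{\rm per}(w\,\theta(ku+v))$ has the required property. ∎

### B.2 Proof of Theorem 3.2

(i) Here $\sigma$ is piecewise polynomial with finitely many pieces, so a network of fixed size is evaluated by a bounded number of arithmetic operations and comparisons. Such classes have finite VC dimension [10]. A dense class would shatter every finite subset of the cube.

(ii) We use the notation of Section A.2, for any $m$ with $M2^{-m}\le1/4$. Let $h:=\omega_0-\omega_0(\cdot-\frac14)$. This function is supported in $[0,1]$. For some $c\in(0,1)$, it is positive on a closed interval of length $c$ and negative on another.

By (A.6), $\lambda_{k+k_1}\neq0$ for every multiple $k$ of $q$ in $[0,2^N)$. Choose $e\in\mathbb R^M$ orthogonal to none of these vectors, and put $G:=e\cdot\Lambda_N^h$. On $[0,2^N]$, $G$ is a network with one hidden layer whose width does not depend on $N$. By (A.4), every subinterval of $[0,2^N]$ of length $2q$ contains an interval of length $c$ on which $G>0$, and one on which $G<0$.

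Given $n$, let $x_i:=(2q/c)^i$ for $0\le i\le n$, and take $N$ with $2^N\ge2qx_n$. For any prescribed signs, we choose nested closed intervals $[0,2q]\supset I_0\supset\dots\supset I_n$ such that $x_iI_i$ has length $c$ and $G$ has the $i$-th sign on it. This is possible because $x_{i+1}I_i$ has length $2q$. For $w\in I_n$, the network $x\mapsto G(wx)$ has the prescribed signs at $x_0,\dots,x_n$.

(iii) Let $\varphi\in C^r$ with $r\ge0$. Polynomials are dense in $C^r([0,1]^d)$, so we may assume that the target $f$ is a polynomial. Let $p_j(x)=\sum_{|\beta|\le r}c_{j,\beta}x^\beta$ be its Taylor polynomial of degree $r$ at $j/K$.

For $l\le r$, the derivatives of order $l$ of $f-p_j$ are $O(K^{l-r-1})$ on the support of $\rho_{K,j}$, and those of $\rho_{K,j}$ are $O(K^l)$. At most $2^d$ of these supports contain a given point. By the Leibniz rule,

$$\Big\|f-\sum_{j\in\mathcal J_K}\rho_{K,j}\,p_j\Big\|_{C^r([0,1]^d)}=O(1/K).$$

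Fix a large $K$, and enumerate $\mathcal J_K$ by an affine map into the non-negative integers. Lemma B.3 gives circuits $g_\beta$ of size at most $C$ for which $g_\beta(j)$ is as close to $c_{j,\beta}$ as we wish, for all $j\in\mathcal J_K$. Apply Lemma B.2 to $g(x,j):=\sum_\beta g_\beta(j)x^\beta$, and then Lemma B.1. The resulting architecture depends only on $\varphi$, $\sigma$, $d$ and $r$. This proves density in $C^r$.

For the bound on the size when $r=0$, Kolmogorov's theorem [13] writes any $f\in C([0,1]^d)$ as

$$f(x)=\sum_{l=0}^{2d}G_l\Big(\sum_{i=1}^dH_{l,i}(x_i)\Big),$$

with continuous univariate $G_l$ and $H_{l,i}$, which we extend continuously to $\mathbb R$. We approximate each of these $(2d+1)(d+1)$ functions on a sufficiently large compact interval, using the architecture just obtained for $d=1$. Uniform continuity of the $G_l$ on compact sets completes the proof. ∎

### B.3 Proof of Corollary 3.3

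A partition of unity on $\mathcal K$ approximates $\mathcal G$ by a finite sum $\sum_i\tau_i\,F_i(v)$, with $\tau_i\in C(\mathcal D)$ and $F_i\in C(\mathcal K)$. By the Stone–Weierstrass theorem, each $F_i$ is approximated by a polynomial in finitely many integrals of $v$ against continuous functions. Networks with one hidden layer and a continuous non-polynomial activation are dense on compact subsets of Euclidean space [16]. Hence $\mathcal G$ is a uniform limit of maps

$$v\longmapsto\sum_{i=1}^n\tau_i\;\sigma\Big(\int_{\mathcal D}h_i(y)v(y)\,\mathrm dy+b_i\Big),\qquad\tau_i,h_i\in C(\mathcal D).$$

Choose disjoint closed cubes $Q_i\subset\mathcal D$ and continuous probability densities $w_i$ supported in them. Take continuous $k_1$ and $b$ with $k_1(\xi,y)=h_i(y)$ and $b(\xi)=b_i$ for $\xi\in Q_i$, and set $k_2(x,\xi):=\sum_i\tau_i(x)w_i(\xi)$. The integral expression in the corollary then equals the map above. It depends continuously on $(k_1,k_2,b)$ in the uniform norm, uniformly over $v\in\mathcal K$. We conclude by Theorem 3.2 (iii). ∎

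## Appendix C. Proof of the rates

Assumption 3.4 is in force. We replace Lemma B.3 by an explicit construction.

### C.1 Exponentials and tables

Let $\gamma:=\max\{|a_0/a_M|,|a_M/a_0|\}^2>1$.

**Lemma C.1 (Exact exponentials).** *For all positive integers $l$ and $H$, there is a circuit of size at most $C$, with constants at most $\exp(C2^l(l+H))$, which maps each $k\in\{0,\dots,2^l-1\}$ to $\gamma^{Hk}$.*

*Proof.* We first check that $\Phi([0,1])$ spans $\mathbb R^M$. This is known [20], and the argument is short. The span is invariant under $T_0$ and $T_1$, hence under $J:=T_0^{-1}T_1$. By the definition of $T_b$, the standard basis vectors satisfy $Je_j=e_{j-1}$ for $j\ge1$.

If the span were proper, its annihilator in $\mathbb C^M$ would contain an eigenvector of $J^\top$, with some eigenvalue $w\ne0$. This eigenvector is proportional to $(w^{-j})_j$. Thus $\sum_{j\in\mathbb Z}w^{-j}\varphi(\cdot+j)$ would vanish on $[0,1]$, and so on $\mathbb R$. Its inner product with $\varphi$ is one, a contradiction.

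We may therefore fix $t_1,\dots,t_M\in[0,1]$ with $\Delta':=\det(\Phi(t_1),\dots,\Phi(t_M))\ne0$. The first row of $T_0$ is $(a_0,0,\dots,0)$, the last row of $T_1$ is $(0,\dots,0,a_M)$, and the two complementary minors coincide. So $\det T_1/\det T_0=a_M/a_0$.

Let $\mathrm S(u)$ denote the sum of the binary digits of $u$. For integers $0\le u<2^n$, (A.2) gives

$$\det\Big(\Phi\big(2^{-n}(u+t_1)\big),\dots,\Phi\big(2^{-n}(u+t_M)\big)\Big)=\Delta'\,(\det T_0)^n\,(a_M/a_0)^{\mathrm S(u)}.$$

Square this identity, after replacing $u$ by $2^n-1-u$ if $|a_M|>|a_0|$. We obtain a circuit of size at most $C$, with constants at most $e^{Cn}$, which computes $\gamma^{-\mathrm S(u)}$.

It remains to find an affine function of $k$ whose digit sum is also affine in $k$. Put $P:=2^l$, $\ell:=l+H+2$, $n:=P\ell$, and

$$u_k:=\sum_{j=1}^{P}\big(2^{\ell-1}+k-j\big)\,2^{(j-1)\ell}.$$

Each bracket lies in $[0,2^\ell)$, so the digit sums of the brackets add up.

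- If $j\le k$, the bracket has digit sum $1+\mathrm S(k-j)$.
- If $j>k$, it equals $(2^{\ell-1}-2^l)+(P+k-j)$, and has digit sum $H+1+\mathrm S(P+k-j)$.

As $j$ runs from $1$ to $P$, the arguments of $\mathrm S$ in these two cases run through $0,\dots,P-1$ exactly once. Therefore

$$\mathrm S(u_k)=k+(P-k)(H+1)+\sum_{i<P}\mathrm S(i)=\mathrm S(u_0)-Hk.$$

Hence $\gamma^{Hk}=\gamma^{\mathrm S(u_0)}\gamma^{-\mathrm S(u_k)}$. ∎

**Lemma C.2 (Exact tables).** *For integers $P,Q\ge2$, every map $k\mapsto y_k$ from $\{0,\dots,P-1\}$ to $\{0,\dots,Q-1\}$ is computed by a circuit of size at most $C$ with constants at most $\exp(CP\log(PQ))$.*

*Proof.* We may assume that $P$ is a power of two. Let $H$ be the least integer with $\gamma^H\ge32Q$, and set

$$I_k:=\Big[\frac{y_k}{4Q},\frac{y_k+1/4}{4Q}\Big]\subset\big[0,\tfrac14\big].$$

Multiplication by $\gamma^H$ maps any integer translate of $I_k$ onto an interval of length at least two, which contains an integer translate of $I_{k+1}$. By nested intervals there is $w\in[0,1]$ with $w\gamma^{Hk}\in I_k+\mathbb Z$ for all $k$. By (B.1),

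$$y_k=\operatorname{rnd}\big(4Q\,\varsigma^{\rm per}(w\gamma^{Hk})\big).$$

The claim follows from Lemma C.1 and from Proposition 3.1 with $R=\gamma^{HP}$. ∎

After affine changes of variables, Lemma C.2 also applies to tables indexed by a box of integer points, with values in any interval of integers.

### C.2 Proof of Theorem 3.5

We use the theorem of Kolmogorov and Tikhomirov [14]: for a Hölder ball of smoothness $s$ on a $d$-dimensional cube, the logarithm of the least cardinality of a uniform $\eta$-net is of exact order $\eta^{-d/s}$ as $\eta\to0$.

**Upper bound.** Let $f\in\mathcal B^s$ and let $K$ be large. For $j\in\mathcal J_K$, let $p_j(x)=\sum_{|\beta|<s}c_{j,\beta}(x-j/K)^\beta$ be the Taylor polynomial of $f$ at $j/K$. The rescaled remainders

$$f_j(y):=K^s\,(f-p_j)\big((j+y)/K\big),\qquad y\in[-1,1]^d,$$

lie in a Hölder ball of smoothness $s$ whose radius does not depend on $f$, $j$ or $K$.

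Set $\eta:=C_0(\log K)^{-s/d}$. If the constant $C_0$ is large enough, this ball contains an $\eta$-net $F_1,\dots,F_I$ with $I\le\sqrt K$. For each $j$ choose $i(j)$ with $\|f_j-F_{i(j)}\|_\infty\le\eta$.

We first store the net. Let $K':=\lceil\eta^{-1/\min\{s,1\}}\rceil$ and

$$\hat F(i,y):=\sum_{j'\in\mathcal J_{K'}}\rho_{K',j'}(y)\;\eta\,\big\lfloor F_i(j'/K')/\eta\big\rfloor.$$

Then $|\hat F(i,y)-F_i(y)|\le C\eta$ on $[-1,1]^d$. The integer parts form a table with at most $\sqrt K(\log K)^C$ entries, each of size at most $C/\eta$. By Lemmas C.2 and B.2, $\hat F$ is computed by a circuit of size at most $C$ with constants at most $e^{CK}$.

Next, round each $c_{j,\beta}$ to a multiple $\hat c_\beta(j)$ of $K^{-s}\eta$. Up to scaling, the maps $j\mapsto\hat c_\beta(j)$ and $j\mapsto i(j)$ are integer tables with $(2K+1)^d$ entries, each of size at most $K^C$. By Lemma C.2, they are computed by circuits of size at most $C$ with constants at most $\exp(CK^d\log K)$. Define

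$$g(x,j):=\sum_{|\beta|<s}\hat c_\beta(j)\,(x-j/K)^\beta+K^{-s}\hat F\big(i(j),Kx-j\big).$$

On the support of $\rho_{K,j}$ we have $|g(x,j)-f(x)|\le CK^{-s}\eta$. Consequently $\hat f:=\sum_j\rho_{K,j}\,g(\cdot,j)$ satisfies

$$\|f-\hat f\|_{C([0,1]^d)}\le CK^{-s}\eta\le C\,(K^d\log K)^{-s/d}.$$

By Lemmas B.2 and B.1, $\hat f$ agrees on $[0,1]^d$ with an element of $\mathcal N_{L,W}(d;\Theta)$, where $\log\Theta\le CK^d\log K$ and where $L$ and $W$ do not depend on $f$ or $K$. Take the least sufficiently large $K$ for which the error bound is at most $\varepsilon$. Then $K^d\log K\le C\varepsilon^{-d/s}$.

**Lower bound.** Fix $L$ and $W$, on which the constants may now depend. We may assume that $\Theta\ge2$. Let $\vartheta\in(0,1]$ be a Hölder exponent of $\sigma$.

By induction over the layers, two parameter vectors bounded by $\Theta$ and at distance $\delta\le1$ give networks at distance at most $\Theta^C\delta^{\vartheta^L}$ in $C([0,1]^d)$. So $\mathcal N_{L,W}(d;\Theta)$ has an $\varepsilon$-net with at most $(\Theta/\varepsilon)^C$ elements.

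If (3.1) holds, this is a $3\varepsilon$-net for $\mathcal B^s$ on $[0,1]^d$. Hence $C\log(\Theta/\varepsilon)\ge c\,\varepsilon^{-d/s}$, which proves the claim for small $\varepsilon$. ∎
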